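\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Types}{\mathbb{S}}

\begin{document}

\title{Solution construction from finite-state inference\\ in Valuation-Based Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic programming in a valuation algebra ends with one partial solution for each node of a join tree. When solutions are orders, trees or other structures rather than tuples, these parts must still be merged, and the merger has to relate variables that never meet in a node. The generic theory guarantees that a merger exists in a merge-friendly configuration system, but it does not say how to compute one.

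We consider any merge-friendly system that is invariant under renaming of variables, constraints that generate finitely many valuations on each domain, and a fixed finite-valued observation of tuples of variables. For a join tree of bounded width with $n$ nodes and Strahler number $s$, we show that after $O(n)$ preprocessing the observations of one solution can be read in time $O(s)$ each. The algorithm uses a table of $2^{O(s)}$ bits that does not depend on the instance, and the system need not be computable. In particular, over every homogeneous structure in a finite relational signature, all the relations of a solution can be found in polynomial time from a path decomposition of bounded width. We also give a system with an infinite frame for which every correct program has $2^{\Omega(s)}$ bits. Hence a class of trees admits an algorithm for each such system and observation if and only if its Strahler numbers are bounded.
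\end{abstract}

\section{Introduction}

Non-serial dynamic programming has two stages. Inference sends messages to the root of a join tree, and solution construction travels back and makes a choice at each node. Shenoy \cite{Shenoy} gave axioms for this scheme, and Pouly and Kohlas \cite{PK} carried it over to general valuation algebras. Roca-Lacostena and Cerquides \cite{RC} repaired a flaw in that theory and replaced tuples by abstract \emph{configurations}. Their \textsc{Collect+Extend} algorithm selects a configuration at each node and returns a \emph{merger} of the selections. Merge-friendliness makes the merger exist, and finding it efficiently is left to the application. The sequel \cite{RCP} works with tuples, for which merging is concatenation.

For other configurations, merging is a problem of its own. If a configuration is a linear order, a phylogenetic tree or a hypergraph on the variables, most of a solution concerns variables that share no node of the join tree. In this setting merge-friendliness is the amalgamation property of model theory, which qualitative reasoning calls the patchwork property \cite{LM}. Inference is well understood. Bodirsky and Dalmau \cite{BD} decide satisfiability at bounded treewidth over every $\omega$-categorical structure. Dabrowski, Jonsson, Ordyniak and Osipov \cite{DJOO}, improving on Huang, Li and Renz \cite{HLR}, give a fixed-parameter algorithm under the patchwork property. Deciding satisfiability does not require a merger, and we know of no comparably general method that computes one.

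We ask whether easy inference is enough to make solution construction easy. We assume that variables can be renamed, and that inference is \emph{finite-state}: only finitely many valuations can occur on each domain. Since configurations may be infinite objects, we ask for a fixed finite-valued observation of each $r$-tuple of variables. For relational structures in a finite signature this is the whole solution. The answer depends on the Strahler number $s$ of the join tree, which is $1$ for a path and at most $1+\log_2 n$ for a tree with $n$ nodes.

Under these assumptions, and for join trees of bounded width, we obtain the following.
\begin{enumerate}
\item In every merge-friendly system, linear preprocessing and a fixed table of $2^{O(s)}$ bits let us read each observation of a solution in time $O(s)$ (Theorem~\ref{thm:main}). In general we only prove that the table exists.
\item For relational structures in a finite signature and bounded $s$, efficient merging therefore follows from merge-friendliness. If the structures are defined by finitely many forbidden substructures, the table is computable from that list (Corollaries~\ref{cor:merge} and~\ref{cor:uniform}).
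\item The exponential dependence on $s$ is necessary. For one system with an infinite frame, every correct program has $2^{\Omega(s)}$ bits, whatever its running time (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus finite-state inference guarantees an algorithm for the observations of a solution exactly on the classes of trees with bounded Strahler number (Corollary~\ref{cor:dichotomy}).

\section{Background}

This section recalls configuration systems, constraints and join trees, and states two combinatorial theorems that we use later. We write $[r]=\{1,\dots,r\}$.

\paragraph{Configuration systems.}
Our domains are finite sets of variables. We add to the configuration systems of \cite{RC} the requirement that the names of the variables do not matter.

\begin{defn}[Symmetric configuration system]
A \emph{symmetric configuration system} $\Gamma$ assigns a set $\Gamma_X$ to each finite set $X$, with $\Gamma_\emptyset=\{\diamond\}$. It assigns a surjection $\Gamma_Y\to\Gamma_X$, written $\bz\mapsto\bz_u$, to each injection $u:X\to Y$. We require $\bz_{\mathrm{id}}=\bz$ and $(\bz_u)_v=\bz_{u\circ v}$. When $u$ is an inclusion we write $\bz_X$ and call it a \emph{restriction}.

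The system is \emph{merge-friendly} if any $\mathbf{x}\in\Gamma_X$ and $\mathbf{y}\in\Gamma_Y$ with $\mathbf{x}_{X\cap Y}=\mathbf{y}_{X\cap Y}$ are restrictions of some $\bz\in\Gamma_{X\cup Y}$, called a \emph{merger}.
\end{defn}

A tuple $\bar v$ of $r$ distinct variables of $Y$ is an injection $[r]\to Y$, so $\bz_{\bar v}\in\Gamma_{[r]}$. All tuples of variables below have distinct entries. We call $\Gamma$ \emph{$r$-ary} if all the sets $\Gamma_X$ are finite and a configuration on at least $r$ variables is determined by its restrictions to $r$ variables.

\begin{defn}[Finite-state constraint algebra]
A \emph{constraint} with domain $X$ is a set $R\subseteq\Gamma_X$. Its combination with $R'\subseteq\Gamma_Y$ and its projection to $Z\subseteq X$ are
\[
R\otimes R'=\{\bz\in\Gamma_{X\cup Y}\mid \bz_X\in R,\ \bz_Y\in R'\},
\qquad R^{\downarrow Z}=\{\bz_Z\mid\bz\in R\}.
\]
A \emph{constraint algebra} $\Phi$ is a family of constraints that contains every $\Gamma_X$ and is closed under combination, projection and bijective renaming. It is \emph{finite-state} if it has finitely many constraints on each domain.
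\end{defn}

Over a merge-friendly system these operations satisfy the axioms of a valuation algebra. If all the sets $\Gamma_X$ are finite, the algebra of all constraints is finite-state.

\begin{example}\label{ex:frame}
A variable system with a common frame $M$ has $\Gamma_X=M^X$. Suppose a group of permutations of $M$ has finitely many orbits on each $M^X$, as the automorphism group of a countable $\omega$-categorical structure does. Then the invariant relations form a finite-state constraint algebra, even if $M$ is infinite.
\end{example}

\begin{example}\label{ex:orbits}
For such a group we can instead let $\Gamma_X$ be the set of orbits on $M^X$. This system is merge-friendly: if two orbits agree on $X\cap Y$, a group element makes their representatives agree there. Let $M$ be a homogeneous structure, so that isomorphisms between its finite substructures extend to automorphisms. If $M$ has finitely many relations, of arity at most $r$ with $r\ge2$, the system is $r$-ary. A configuration lists the relations and equalities that hold among the variables. The rational order, the random graph and the generic phylogenetic tree are examples. So are Henson's uncountably many homogeneous digraphs \cite{Henson}, for most of which no algorithm recognizes the configurations.
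\end{example}

\paragraph{Join trees.}
A \emph{join tree} is a rooted tree with a domain $\lambda(i)$ at each node $i$, such that the nodes containing any given variable are connected. Its \emph{width} is $\max_i|\lambda(i)|$. We write $p(i)$ for the parent of $i$ and $V$ for the set of all variables.

\begin{defn}[Strahler number]
A leaf has Strahler number $1$. An inner node has the largest Strahler number among its children, increased by one if two or more children attain it. The Strahler number of a tree is that of its root.
\end{defn}

A node with Strahler number $s\ge2$ has two incomparable descendants with Strahler number $s-1$. Hence $s\le1+\log_2n$ in a tree with $n$ nodes.

\paragraph{Two combinatorial tools.}
The first is Simon's factorization forest theorem \cite{Simon}, with the bound of Kufleitner \cite{Kufleitner}. The second is the product Ramsey theorem \cite{GRS}.

\begin{thm}[Simon]\label{thm:simon}
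Every nonempty word over a finite semigroup $\Types$ is the sequence of leaves of an ordered tree of height at most $3|\Types|$ with the following property. Label each node by the product of the leaves below it. Then each inner node has either two children, or more than two children all labeled by the same idempotent.
\end{thm}

For fixed $\Types$ such a tree can be found in linear time. Indeed, its height is bounded, so a nondeterministic finite automaton can guess and check its brackets while reading the word, and it suffices to find an accepting run.

\begin{thm}[Product Ramsey theorem]\label{thm:ramsey}
For all $h,q,c,L$ there is an $L^*$ such that, for every coloring of $\binom{[L^*]}{q}^h$ with $c$ colors, there are $I_1,\dots,I_h\subseteq[L^*]$ of size $L$ for which the coloring is constant on $\binom{I_1}{q}\times\dots\times\binom{I_h}{q}$.
\end{thm}

\section{Solutions in finite-state constraint algebras}

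We now define the problem and explain why the usual methods do not solve it. We then show by a counterexample that some restriction on the join tree is unavoidable.

\subsection{The observed solution finding problem}

Fix a symmetric merge-friendly system $\Gamma$, a finite-state constraint algebra $\Phi$ on it, and a width $k$. Fix also an \emph{observation}, that is, a map $\chi:\Gamma_{[r]}\to Q$ with $r\ge1$ and $Q$ finite.

\begin{problem}[Observed SFP]\label{pb}
An instance is a join tree of width at most $k$ with a constraint $R_i\in\Phi$ of domain $\lambda(i)$ at each node. A \emph{solution} is a $\bz\in\Gamma_V$ with $\bz_{\lambda(i)}\in R_i$ for all $i$. Report that there is no solution, or else output $\chi(\bz_{\bar v})$ for one solution $\bz$ and all $r$-tuples $\bar v$ of variables.
\end{problem}

If $\Gamma$ is $r$-ary and $\chi$ is the identity, the output is the solution itself. If the frame consists of real numbers in $[0,1]$, then $\chi$ might give the first ten digits of a value. In every case all the answers must come from the same exact solution.

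Up to renaming there are finitely many constraints on at most $k$ variables. An instance gives each $R_i$ by a name from this finite list and a tuple of variables. We do not assume that $\Gamma$, $\Phi$ or $\chi$ is computable. Algorithms are deterministic, and running times refer to a random access machine with logarithmic word size.

\subsection{Solving the problem by merging partial solutions}

\textsc{Collect} decides in linear time whether a solution exists, because its operations are given by finite tables. If the sets $\Gamma_X$ are finite, \textsc{Extend} then selects configurations $\eta_i\in R_i$ that agree on the separators $\lambda(i)\cap\lambda(p(i))$. This answers the queries $\bar v$ that lie inside one node.

For the other queries one might fix a further relation and test satisfiability again. That soon destroys the bound on the width. One might instead merge one pair of variables at a time. This takes polynomial time for binary structures defined by finitely many forbidden substructures. In arity three, however, a single step must choose the relations on linearly many triples, and without a list of forbidden substructures a choice may be impossible to test. Particular systems, such as orders or freely amalgamating classes, have explicit merging rules, but the axioms supply none.

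\subsection{A counterexample for unbounded Strahler number}

The size of a program is its length in bits for a fixed universal machine, including any tables it uses.

\begin{thm}\label{thm:lower}
There are a variable system with a countable frame and a finite-state constraint algebra on it for which the following holds, with $k=2$, $r=1$ and $|Q|=6$.
\begin{enumerate}
\item[(a)] For every class $\mathcal C$ of rooted trees with unbounded Strahler numbers there is an observation such that no algorithm solves Problem~\ref{pb} on all instances whose tree lies in $\mathcal C$.
\item[(b)] There is an observation such that, for all $s\ge25$, every program that solves Problem~\ref{pb} on all instances of Strahler number at most $s$ has size at least $2^{s/12-1}$.
\end{enumerate}
\end{thm}

The frame is a sparse $\omega$-categorical graph obtained by Hrushovski's construction. Evans, Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{EHN} describe that construction and use its sparsity to rule out Ramsey properties, and we take the idea from them. We include a proof for the parameters we need. For a finite set $X$ of vertices spanning $e(X)$ edges, put
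\[
\delta(X)=12|X|-11e(X).
\]

\begin{lem}\label{lem:graph}
There is a countable simple graph $H$, each edge of which has one color from $[4]$, such that
\begin{enumerate}
\item its color-preserving automorphisms have finitely many orbits on each $H^X$;
\item every vertex lies on an edge of every color;
\item $\delta(X)>0$ for every finite nonempty $X\subseteq H$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal K$ be the class of finite edge-colored graphs in which $\delta(X)\ge\log_2(1+|X|)$ for all sets $X$. Call a finite $A\subseteq B$ \emph{closed} in $B$ if $\delta(X)>\delta(A)$ for all finite $X$ with $A\subsetneq X\subseteq B$. Since $\delta$ is submodular, for such an $A$ and every finite $X\subseteq B$ with $X\not\subseteq A$ we have
\begin{equation}\label{eq:closed}
\delta(X)-\delta(X\cap A)\ge\delta(X\cup A)-\delta(A)\ge1.
\end{equation}
It follows that being closed is transitive.

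Let $A$ be closed in both $B,C\in\mathcal K$. Glue $B$ and $C$ along $A$, adding no edges. In the resulting graph,
\[
\delta(X)=\delta(X\cap B)+\delta(X\cap C)-\delta(X\cap A),
\]
so $B$ and $C$ are closed in it. It also lies in $\mathcal K$. Indeed, suppose $X$ is contained in neither $B$ nor $C$ and, say, $|X\cap B|\ge|X|/2$. Then \eqref{eq:closed} gives $\delta(X)\ge\delta(X\cap B)+1\ge\log_2(2+|X|)$.

By countably many such gluings we build a union $H$ of members of $\mathcal K$, each closed in the next, with the following extension property. Whenever $A$ is closed in $H$ and in some $B\in\mathcal K$, there is a closed copy of $B$ in $H$ over $A$. Property 3 is immediate.

Given a finite $X\subseteq H$, consider the finite supersets of $X$ that minimize $\delta$. They have $\delta\le12|X|$, hence fewer than $2^{12|X|}$ vertices, and a largest one is closed. By the extension property and a back-and-forth argument, every isomorphism between closed sets extends to an automorphism. There are finitely many edge-colored graphs of each size, so property 1 follows.

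Finally, attach a new pendant vertex to any vertex of a closed set $A$, by an edge of any color. Adding the new vertex to a set raises $\delta$ by at least one. So the new graph lies in $\mathcal K$ and $A$ is closed in it. The extension property gives property 2.
\end{proof}

The next lemma splits the edges of $H$ into a forest and a matching, in a way that can be recognized from three vertex colors.

\begin{lem}\label{lem:levels}
There is a map $g:H\to\mathbb Z$ with the following properties. On each edge the two values of $g$ differ by one or are congruent modulo $3$. Each vertex $v$ has at most one neighbor with a congruent value, and at most one neighbor with value $g(v)-1$, called its \emph{predecessor}.
\end{lem}

\begin{proof}
We first treat finite induced subgraphs $G$, by induction on their size. There are three reductions.
\begin{itemize}
\item Remove a vertex of degree at most one. On putting it back, give it the value of its neighbor plus one, or $0$ if it is isolated.
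\item Remove a component that is a cycle of length three or four. Give it the values $0,1,1$ or $0,1,1,0$.
\item Remove a path $u_1u_2u_3u_4$ of vertices of degree two whose outer neighbors $a$ and $b$ lie outside the path, possibly with $a=b$. Choose $i\in[3]$ with $g(a)+i\equiv g(b)+4-i\pmod3$. Put $g(u_t)=g(a)+t$ for $t\le i$ and $g(u_t)=g(b)+5-t$ for $t>i$.
\end{itemize}
In each case the required properties hold. In particular, an old vertex gains only neighbors whose value exceeds its own by one.

Suppose $G$ is nonempty and no reduction applies. Let it have $n_2$ vertices of degree two and $n_3$ of larger degree. No component is a cycle, so the edges split into $t$ paths, possibly closed, whose ends have degree at least three and whose inner vertices have degree two. Then $3n_3\le2t$, $n_2\le3t$ and $e(G)=t+n_2$. This gives $\delta(G)=12n_3+n_2-11t\le0$, a contradiction.

By compactness there is now a map $\rho:H\to\mathbb Z_3$ with three properties. Each vertex $v$ has at most one neighbor with residue $\rho(v)$. It has at most one with residue $\rho(v)-1$. No cycle increases the residue by one at every step. Direct each edge with unequal residues from $v$ to the end with residue $\rho(v)-1$. Out-degrees are at most one and there is no directed cycle, so these edges form a forest. On each of its trees, lift $\rho$ to an integer map $g$ that drops by one along every directed edge.
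\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the frame $H$ with its algebra of invariant relations, as in Example~\ref{ex:frame}. It contains the relation $E_j$ of being joined by an edge of color $j$.

\emph{The observation.} Let $m$ range over the powers of two with $m\ge4$. We will choose functions $f_m:[4]^m\to\{0,1\}$. A vertex $v$ satisfies $g(v)\equiv m\pmod{2m}$ for at most one $m$. Suppose it does, and that it has $m$ successive predecessors. Let $u\in[4]^m$ list the colors on the path from the $m$-th predecessor to $v$, and put $\beta(v)=f_m(u)$. For all other vertices put $\beta(v)=0$. Define
\[
\chi(v)=(g(v)\bmod 3,\ \beta(v)).
\]

\emph{The instances.} The instance $I_m$ has a variable $x_w$ for each word $w$ over $[4]$ of length at most $3m$, and the constraints $E_j(x_w,x_{wj})$. It has a solution by property 2 of Lemma~\ref{lem:graph}.

It can be placed on any rooted tree $\mathcal T_m$ of Strahler number at least $6m+1$. Starting at the root, choose nodes $i_w$ of Strahler number at least $2(3m-|w|)+1$, such that $i_{w1},\dots,i_{w4}$ are pairwise incomparable descendants of $i_w$. Put $x_w$ in the domain of $i_w$ and of all nodes on the paths from $i_w$ to these four nodes. The node $i_{wj}$ has domain $\{x_w,x_{wj}\}$ and receives $E_j$. Every other node has at most one variable and receives the full constraint. The resulting input has width two and does not depend on the functions $f_m$.

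\emph{A correct output predicts $f_m$.} Let $o$ be a correct output for $I_m$, coming from a solution $\bz$. For $|w|<3m$, the values of $x_{w1},\dots,x_{w4}$ are four distinct neighbors of $\bz(x_w)$. By Lemma~\ref{lem:levels}, at least two of them have residue one more than that of $\bz(x_w)$, and $\bz(x_w)$ is the predecessor of each such neighbor. Start from the empty word and repeatedly keep the first two children with this residue. The kept words form a complete binary tree that is determined by $o$ alone.

For each $t$ with $m\le t<3m$, let $w_t$ be the first kept word of length $t-m$. There are $2^m$ kept words $w_tu$ with $|u|=m$. Let $\mathcal F(o,t)$ be the set of functions $[4]^m\to\{0,1\}$ that send each of these words $u$ to the bit that $o$ reports for $x_{w_tu}$. It contains a fraction $2^{-2^m}$ of all functions. One of the $2m$ values of $t$ satisfies $g(\bz(x_\varepsilon))+t\equiv m\pmod{2m}$, where $\varepsilon$ is the empty word. For that $t$ we have $f_m\in\mathcal F(o,t)$.

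\emph{The choice of $f_m$.} There are fewer than $2^{2^{m-1}}$ programs of size less than $2^{m-1}$, and each gives at most one output on $I_m$. An output for which the tree of kept words does not exist is incorrect. For the remaining outputs, the sets $\mathcal F(o,t)$ cover a fraction of at most
\[
2^{2^{m-1}}\cdot2m\cdot2^{-2^m}<1
\]
of all functions. Choose $f_m$ outside them. Then no program of size less than $2^{m-1}$ is correct on $I_m$, whatever the other functions are.

For (a), take all the trees $\mathcal T_m$ from $\mathcal C$. Every program then fails for large $m$. For (b), let $\mathcal T_m$ be the complete binary tree of Strahler number $6m+1$. Given $s\ge25$, the largest admissible $m$ with $6m+1\le s$ satisfies $m\ge s/12$.
\end{proof}

\section{Constructing solutions from a finite table}

The observation in the counterexample hides infinitely much information. We now show that no observation can force an algorithm to know more than $2^{O(s)}$ bits.

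\begin{thm}\label{thm:main}
Fix a symmetric merge-friendly system $\Gamma$, a finite-state constraint algebra $\Phi$ on it, an observation $\chi$ and a width $k$. There are an algorithm and tables $D_1,D_2,\dots$, where $D_s$ has $2^{O(s)}$ bits, with the following property.

Given an instance with $n$ nodes and Strahler number at most $s$, the algorithm runs in time $O(n)$ and either reports correctly that there is no solution or builds a data structure. In the second case there is a solution $\bz$ such that, for every $r$-tuple $\bar v$, the value $\chi(\bz_{\bar v})$ is obtained from the data structure and $D_s$ in time $O(s)$. The implied constants depend only on $\Gamma$, $\Phi$, $\chi$ and $k$.
\end{thm}

We first write the instance as an expression of height $O(s)$. We then embed all such expressions into one family of satisfiable networks, whose variables are indexed by integers. Finally, we find solutions of these networks whose observations depend only on the order of the integers.

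Factorization forests were used for fast queries by Boja\'nczyk \cite{Boj}, and on path decompositions by Boja\'nczyk and Pilipczuk \cite{BP}. The last step follows the method of indiscernibles of Ehrenfeucht and Mostowski \cite{EM}, which also underlies the canonical functions of \cite{BPT}. The middle step is what lets us use it without assuming any Ramsey property of $\Gamma$.

\subsection{Parsing an instance}

\paragraph{Pieces and types.}
A \emph{network} is a finite set of variables with finitely many constraints from $\Phi$ on subsets of it. Its solutions are the configurations on that set that satisfy all the constraints. An \emph{embedding} of one network into another is an injection $u$ of the variables that renames every constraint of the first into a constraint of the second. If $\bz$ solves the second network, then $\bz_u$ solves the first.

We use merge-friendliness in the following form.
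\begin{quote}
\emph{Gluing.} Let $\bw\in\Gamma_X$ and let $N$ be a network on $Y$. If $\bw_{X\cap Y}$ is the restriction of a solution of $N$, then $\bw$ extends to a configuration on $X\cup Y$ whose restriction to $Y$ solves $N$.
\end{quote}

\begin{defn}[Piece, atom, type]
A \emph{piece} is a network with two $k$-tuples of variables $\bar x$ and $\bar y$, its left and right \emph{terminals}, such that $x_i=y_j$ implies $i=j$. An \emph{atom} is a piece with no other variables and with a single constraint, on all its variables. The \emph{type} of a piece is the atom with the same terminals whose constraint consists of the restrictions of the solutions of the piece. Types are taken up to renaming.
\end{defn}

The constraint of a type lies in $\Phi$, so the set $\Types$ of types is finite. We write $R_a$ for the constraint of the type $a$, and $P_a=\{j\mid x_j=y_j\}$ for its set of shared positions.

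There are two operations on pieces. The \emph{product} $NN'$ takes disjoint copies of $N$ and $N'$ and identifies the right terminal of $N$ with the left terminal of $N'$. Its terminals are the left terminal of $N$ and the right terminal of $N'$. The \emph{fold} $N^\circ$ has the network of $N$, with the left terminal of $N$ serving as both terminals.

\begin{lem}\label{lem:types}
The types of $N$ and $N'$ determine the types of $NN'$ and $N^\circ$. With the induced product, $\Types$ is a semigroup.
\end{lem}

\begin{proof}
The type of $N^\circ$ is obtained by projecting the type of $N$. Let the two factors of $NN'$ have terminals $(\bar x,\bar u)$ and $(\bar u,\bar y)$, and types $a$ and $b$. Every solution of $NN'$ restricts to a member of $R_a\otimes R_b$ on $\bar x\cup\bar u\cup\bar y$. Conversely, take a member of $R_a\otimes R_b$. Its domain meets $N$ in exactly $\bar x\cup\bar u$, so it can be glued to a solution of $N$. The domain of the result meets $N'$ in exactly $\bar u\cup\bar y$, so it can be glued to a solution of $N'$. Hence the type of $NN'$ has constraint $(R_a\otimes R_b)^{\downarrow\bar x\cup\bar y}$ and shared positions $P_a\cap P_b$. Associativity is inherited from the product of pieces.
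\end{proof}

\begin{defn}[Parse]
A \emph{parse} of a piece is a tree that builds it from atoms by three rules:
\begin{enumerate}
\item[(i)] the product of two pieces;
\item[(ii)] the fold of one piece;
\item[(iii)] the product of three or more pieces of the same idempotent type.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:parse}
After adding unconstrained variables, an instance with $n$ nodes and Strahler number at most $s$ is a piece with a parse of height at most $h=s(3|\Types|+1)$. The parse has $O(n)$ nodes and at most $2n$ factors in each product. It can be computed, with the types of all its nodes, in time $O(n)$.
\end{lem}

\begin{proof}
Going down the join tree, give each node $i$ a $k$-tuple $\bar x_i$ that contains $\lambda(i)$. Variables shared with the parent keep their positions, and unused positions receive new variables. Give the root an artificial parent whose tuple consists of new variables. Let $A_i$ be the atom with terminals $(\bar x_{p(i)},\bar x_i)$ that imposes $R_i$ on $\lambda(i)$ and nothing else. Restriction is surjective, so the original solutions are exactly the restrictions of the solutions of the enlarged instance.

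At each inner node, call one child of largest Strahler number \emph{heavy} and the others \emph{light}. A light child has a smaller Strahler number than its parent. Put $N_i=A_i$ at a leaf. If $i$ has heavy child $j_0$ and light children $j_1,\dots,j_t$, put
\[
N_i=A_i\,N_{j_1}^\circ\cdots N_{j_t}^\circ\,N_{j_0}.
\]
In the join tree, the parts of the instance that correspond to these factors overlap exactly in $\bar x_i$. So $N_i$ is the network of the atoms in the subtree of $i$.

Expand this formula along a maximal path of heavy edges with top node $i$. It writes $N_i$ as a product of atoms and of folds $N_j^\circ$, where each $j$ has a smaller Strahler number than $i$. Parse those $N_j$ recursively, and apply Theorem~\ref{thm:simon} to the word formed by the types of the factors. Each unit of the Strahler number adds at most $3|\Types|+1$ to the height. The words have total length at most $2n$, which gives the remaining claims.
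\end{proof}

\subsection{Templates}

A template contains all the ways of parsing a given type. In rule (iii) a parse links only consecutive tuples, but the template links every pair. This is needed because consecutive members of a Ramsey subset are usually far apart.

\begin{defn}[Template]
Let $L\ge1$, $a\in\Types$ and $h\ge0$. The piece $U_L(a,0)$ is the atom $a$, with terminals $\bar x,\bar y$. For $h\ge1$, the piece $U_L(a,h)$ consists of that atom and the following parts, which have only the terminals in common:
\begin{enumerate}
\item[(i)] for all $b,c$ with $bc=a$, a copy of $U_L(b,h-1)\,U_L(c,h-1)$;
\item[(ii)] for all $b$ with $b^\circ=a$, a copy of $U_L(b,h-1)^\circ$;
\item[(iii)] if $aa=a$, a part built as follows. Put $\bar u_0=\bar x$ and $\bar u_\infty=\bar y$. Take tuples $\bar u_1,\dots,\bar u_L$ that agree with $\bar x$ in the positions $P_a$ and have new, distinct variables elsewhere. For all $i<j$ in $\{0,1,\dots,L,\infty\}$, attach a copy of $U_L(a,h-1)$ with terminals $(\bar u_i,\bar u_j)$ and otherwise new variables.
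\end{enumerate}
\end{defn}

The next lemma also shows, by induction, that the parts (i) and (ii) have the right shared positions to be attached at $\bar x,\bar y$.

\begin{lem}\label{lem:template}
The template $U_L(a,h)$ has type $a$. Every piece of type $a$ that has a parse of height at most $h$, with at most $L$ factors in each product, embeds into $U_L(a,h)$ with its terminals fixed.
\end{lem}

\begin{proof}
We use induction on $h$. Both claims are clear for $h=0$.

For the first claim we must extend each $\bw\in R_a$ to a solution of the template. By gluing, it suffices to do so for each part separately. The parts (i) and (ii) have type $a$, by induction and Lemma~\ref{lem:types}. For (iii), place an atom of type $a$ between each two consecutive tuples of $\bar u_0,\bar u_1,\dots,\bar u_L,\bar u_\infty$. Their product has type $a^{L+1}=a$, so $\bw$ extends to a solution $\bw'$ of it. For any $i<j$, the atoms between $\bar u_i$ and $\bar u_j$ also have a product of type $a$. Hence the restriction of $\bw'$ to $\bar u_i\cup\bar u_j$ lies in $R_a$. By induction it extends to a solution of the copy attached there. Each copy meets the rest of the part only in its terminals, so we can glue these solutions to $\bw'$ one at a time.

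For the second claim, an atom is sent to the atom $a$ of the template. A piece built by rule (i) or (ii) is sent, by induction, into the part indexed by the types of its factors. Suppose it is built by rule (iii) from $m$ factors. They all have type $a$, so the $m-1$ tuples between them share exactly the positions $P_a$. Send these tuples to $\bar u_1,\dots,\bar u_{m-1}$, and send the factors into the copies indexed by $(0,1),(1,2),\dots,(m-1,\infty)$.
\end{proof}

\paragraph{Addresses.}
We name the variables of $U_L(a,h)$. A terminal variable is named by its side and position, using the left side if it is shared. Every other variable is of one of two kinds.
\begin{itemize}
\item It belongs to the middle tuple of a part (i), to the former right terminal of a part (ii), or to a tuple $\bar u_i$ with $i\in[L]$. Its address is a single entry that names this tuple and its position there.
\item It is a nonterminal variable of exactly one of the copies of height $h-1$. Its address is an entry that names this copy, followed by its address in the copy.
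\end{itemize}
For $h\ge1$ an address has at most $h$ entries. Each entry consists of a symbol and at most two integers from $[L]$. The symbols come from a finite alphabet that depends only on $\Types$ and $k$, and the indices $0$ and $\infty$ count as part of the symbol. We say that the integers in the $t$-th entry are at \emph{level} $t$.

Let $\gamma_1,\dots,\gamma_h:[L]\to[L']$ be strictly increasing. Applying $\gamma_t$ to the integers at level $t$ defines an embedding
\begin{equation}\label{eq:embed}
U_L(a,h)\longrightarrow U_{L'}(a,h).
\end{equation}
This follows by induction on $h$. The parts (i) and (ii) go to the corresponding parts. The copy $(i,j)$ goes to the copy $(\gamma_1(i),\gamma_1(j))$, where $\gamma_1$ fixes $0$ and $\infty$.

An $r$-tuple $\bar v$ of variables has at most $2r$ integers at each level. Replace each of them by its rank among the distinct integers that $\bar v$ has at that level. The result is an $r$-tuple of variables of $U_{2r}(a,h)$, which we call the \emph{pattern} $\operatorname{pat}(\bar v)$.

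\begin{lem}\label{lem:table}
Let $R_a\ne\emptyset$ and $h\ge1$. There is a map $D_{a,h}$ from the $r$-tuples of variables of $U_{2r}(a,h)$ to $Q$ such that, for every $L$, some solution $\bz$ of $U_L(a,h)$ satisfies
\[
\chi(\bz_{\bar v})=D_{a,h}(\operatorname{pat}(\bar v))\qquad\text{for all $r$-tuples }\bar v.
\]
\end{lem}

\begin{proof}
Call any map from the $r$-tuples of $U_{2r}(a,h)$ to $Q$ a \emph{candidate}. The number of candidates is finite and does not depend on $L$.

Fix $L$ and take $L^*$ large. By Lemma~\ref{lem:template}, $U_{L^*}(a,h)$ has a solution $\bz^*$. Sets $J_1,\dots,J_h\subseteq[L^*]$ of size $2r$ define, through their increasing enumerations and \eqref{eq:embed}, an embedding $u$ of $U_{2r}(a,h)$ into $U_{L^*}(a,h)$. Color $(J_1,\dots,J_h)$ by the candidate $\bar v\mapsto\chi(\bz^*_{u\circ\bar v})$. By Theorem~\ref{thm:ramsey}, for $L^*$ large enough there are sets $I_1,\dots,I_h$ of size $L+2r$ on which this coloring has a constant value $D$.

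Embed $U_L(a,h)$ by sending $[L]$, at level $t$, onto the first $L$ members of $I_t$. Let $\bz$ be the solution obtained from $\bz^*$ along this embedding. Given $\bar v$, take the images of its integers at level $t$, and complete them to a set $J_t$ of size $2r$ using the last $2r$ members of $I_t$. The added members are larger than the others. So the embedding defined by $J_1,\dots,J_h$ sends $\operatorname{pat}(\bar v)$ to the image of $\bar v$, and $\chi(\bz_{\bar v})=D(\operatorname{pat}(\bar v))$.

Thus for each $L$ some candidate works. One candidate works for infinitely many $L$. By restriction it works for all $L$.
\end{proof}

\subsection{The algorithm and its correctness}

The table $D_s$ consists of the maps $D_{a,h}$ for $h=s(3|\Types|+1)$ and all types $a$ with $R_a\ne\emptyset$. Algorithm~\ref{alg} shows how it is used.

\begin{algorithm}
\caption{\textsc{Parse+Decode}}\label{alg}
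\begin{algorithmic}[1]
\Statex \emph{Preprocessing}
\State Compute the parse of Lemma~\ref{lem:parse}, and let $a$ be the type of its root.
\If{$R_a=\emptyset$} report that there is no solution and stop. \EndIf
\State For each variable, record the last entry of its address and the parse node that supplies this entry.
\Statex \emph{Query $\bar v$}
\State Read the address of each variable of $\bar v$ by walking to the root of the parse.
\State Compute the pattern of these addresses and return its value under $D_{a,h}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The instance has a solution exactly when $R_a\ne\emptyset$. In that case Lemma~\ref{lem:template} gives an embedding $u$ of the parsed piece into $U_{2n}(a,h)$. The address of a variable $v$ of the instance means the address of $u(v)$. Let $\bz'$ be the solution of $U_{2n}(a,h)$ given by Lemma~\ref{lem:table}. Then $\bz=(\bz'_u)_V$ is a solution of the instance, and
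\[
\chi(\bz_{\bar v})=\chi(\bz'_{u\circ\bar v})=D_{a,h}(\operatorname{pat}(u\circ\bar v)).
\]
So all queries are answered according to this one solution.

Store at each parse node its type, its terminals, its parent, its number of children and its place among its siblings. A nonterminal variable of the whole piece receives its last entry at the unique node where it is nonterminal but is a terminal of a child. Inspecting the terminals of the children of each node finds all these entries in time $O(n)$. Each earlier entry is determined in constant time by an edge on the path from that node to the root, as in the proof of Lemma~\ref{lem:template}. Hence addresses and patterns are computed in time $O(h)=O(s)$.

A pattern is a string of length $O(h)$ over a fixed finite alphabet. Stored as a trie, $D_s$ therefore takes $2^{O(s)}$ bits and is consulted in time $O(s)$.
\end{proof}

\subsection{Consequences}

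\paragraph{Efficient mergers.}
We return to the last step of \textsc{Collect+Extend}.

\begin{cor}\label{cor:merge}
Fix an $r$-ary symmetric merge-friendly system and integers $k$ and $s$. There is an algorithm for the following task. The input is a join tree with $n$ nodes, width at most $k$ and Strahler number at most $s$, together with configurations $\eta_i\in\Gamma_{\lambda(i)}$ that agree on the separators. After $O(n)$ preprocessing, the algorithm returns in constant time the restriction of one fixed merger to any $r$ variables. It writes the whole merger in time $O(n^r)$.
\end{cor}

\begin{proof}
Visit the nodes with parents before children. Each domain meets the union of the earlier ones exactly in its separator, so repeated merging shows that a merger exists. Apply Theorem~\ref{thm:main} to the algebra of all constraints, with $R_i=\{\eta_i\}$ and $\chi$ the identity. If there are fewer than $r$ variables, a merger is found by searching a fixed finite list.
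\end{proof}

The valuations from which the $\eta_i$ were obtained play no role here, and they need not be finite-state. For example, suppose we want to maximize a sum of rational-valued functions on the sets $\Gamma_{\lambda(i)}$. The families $(\eta_i)$ that agree on separators are exactly the restrictions of global configurations. Ordinary dynamic programming finds a best family with $O(n)$ arithmetic operations, and the corollary turns it into an optimal configuration. By Example~\ref{ex:orbits}, this applies to every homogeneous structure in a finite relational signature.

When the system has a finite description, one generic algorithm suffices.

\begin{cor}\label{cor:uniform}
Suppose $\Gamma_X$ consists of the structures on $X$, in a finite relational signature of arity at most $r$, that avoid a finite list of forbidden induced substructures. Suppose this is a merge-friendly configuration system. Then the algorithm of Corollary~\ref{cor:merge} can be computed from the signature, the list, $k$ and $s$.
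\end{cor}

\begin{proof}
We may assume $k\ge r$. The set $\Types$ and its operations are computable by the proof of Lemma~\ref{lem:types}. It remains to recognize a candidate that satisfies Lemma~\ref{lem:table}, since one exists and there are finitely many.

A candidate prescribes a structure on each $r$-tuple of $U_L(a,h)$. It fails for $L$ exactly when two prescriptions disagree on their common variables, or they create a forbidden substructure, or they violate a constraint. Let $b$ bound the sizes of the forbidden substructures, and put $L_0=2\max(2r,b)$. A failure of the first two kinds involves at most $L_0/2$ variables, hence at most $L_0$ integers per level. A constraint belongs to one nested copy, and the names of that copy and its terminals involve at most two integers per level. Replacing integers by their ranks preserves patterns. So every failure gives a failure for $L_0$, which is a finite check.
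\end{proof}

\paragraph{The dichotomy.}
Theorems~\ref{thm:lower} and~\ref{thm:main} together characterize the trees on which finite-state inference suffices.

\begin{cor}\label{cor:dichotomy}
For a class $\mathcal C$ of rooted trees, the following are equivalent. Here $\Gamma$ ranges over symmetric merge-friendly systems, possibly with infinite configuration sets, and $\Phi$ over their finite-state constraint algebras.
\begin{enumerate}
\item The Strahler numbers of the trees in $\mathcal C$ are bounded.
\item For all $\Gamma,\Phi,\chi,k$, Problem~\ref{pb} on trees from $\mathcal C$ can be solved with linear preprocessing and constant time per observation.
\item For all $\Gamma,\Phi,\chi,k$, Problem~\ref{pb} on trees from $\mathcal C$ can be solved by some algorithm.
\end{enumerate}
\end{cor}

\begin{proof}
If 1 holds, one table $D_s$ serves the whole class and can be built into the algorithm, which gives 2. Clearly 2 implies 3. By Theorem~\ref{thm:lower}(a), 3 implies 1.
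\end{proof}

The finite-state hypothesis cannot be dropped, even on paths. Take the frame $\mathbb Z$, the constraint $y=x+1$, and $\chi(x)=\lfloor(x+1)\alpha\rfloor-\lfloor x\alpha\rfloor$ for an uncomputable $\alpha\in(0,1)$. The mean observation along a path of $n$ variables is within $1/n$ of $\alpha$, so no algorithm can produce the observations.

\section{Conclusions}

For symmetric merge-friendly systems with finite-state inference and bounded width, the Strahler number $s$ of the join tree measures how much an algorithm must know in order to report a finite-valued observation of a solution. A table of $2^{O(s)}$ bits always suffices, with linear preprocessing, and $2^{\Omega(s)}$ bits are sometimes necessary. For $r$-ary systems and bounded $s$, the efficient merger that \textsc{Collect+Extend} calls for is therefore a consequence of merge-friendliness. The constants can be very large, and we computed the tables only for systems given by finitely many forbidden substructures.

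Our counterexample has an infinite frame. For $r$-ary systems on arbitrary join trees of bounded width, Theorem~\ref{thm:main} gives tables of size polynomial in $n$. We have not determined whether a single finite table always suffices in that case.

\begin{thebibliography}{99}

\bibitem{BD} M.~Bodirsky and V.~Dalmau. Datalog and constraint satisfaction with infinite templates. \emph{Journal of Computer and System Sciences} 79, 2013.

\bibitem{BPT} M.~Bodirsky, M.~Pinsker and T.~Tsankov. Decidability of definability. \emph{Journal of Symbolic Logic} 78, 2013.

\bibitem{Boj} M.~Boja\'nczyk. Factorization forests. In \emph{Developments in Language Theory}, 2009.

\bibitem{BP} M.~Boja\'nczyk and M.~Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. In \emph{Logic in Computer Science}, 2016.

\bibitem{DJOO} K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak and G.~Osipov. Solving infinite-domain CSPs using the patchwork property. arXiv:2107.01428, 2021.

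\bibitem{EM} A.~Ehrenfeucht and A.~Mostowski. Models of axiomatic theories admitting automorphisms. \emph{Fundamenta Mathematicae} 43, 1956.

\bibitem{EHN} D.~M. Evans, J.~Hubi\v{c}ka and J.~Ne\v{s}et\v{r}il. Automorphism groups and Ramsey properties of sparse graphs. \emph{Proceedings of the London Mathematical Society} 119, 2019.

\bibitem{GRS} R.~L. Graham, B.~L. Rothschild and J.~H. Spencer. \emph{Ramsey Theory}. Second edition, Wiley, 1990.

\bibitem{Henson} C.~W. Henson. Countable homogeneous relational structures and $\aleph_0$-categorical theories. \emph{Journal of Symbolic Logic} 37, 1972.

\bibitem{HLR} J.~Huang, J.~J. Li and J.~Renz. Decomposition and tractability in qualitative spatial and temporal reasoning. \emph{Artificial Intelligence} 195, 2013.

\bibitem{Kufleitner} M.~Kufleitner. The height of factorization forests. In \emph{Mathematical Foundations of Computer Science}, 2008.

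\bibitem{LM} C.~Lutz and M.~Mili\v{c}i\'c. A tableau algorithm for description logics with concrete domains and general TBoxes. \emph{Journal of Automated Reasoning} 38, 2007.

\bibitem{PK} M.~Pouly and J.~Kohlas. \emph{Generic Inference: A Unifying Theory for Automated Reasoning}. Wiley, 2011.

\bibitem{RC} J.~Roca-Lacostena and J.~Cerquides. Even more generic solution construction in Valuation-Based Systems. arXiv:1402.6560, 2014.

\bibitem{RCP} J.~Roca-Lacostena, J.~Cerquides and M.~Pouly. Sufficient and necessary conditions for Dynamic Programming in Valuation-Based Systems. arXiv:1508.03523, 2015.

\bibitem{Shenoy} P.~P. Shenoy. Axioms for dynamic programming. In \emph{Computational Learning and Probabilistic Reasoning}, Wiley, 1996.

\bibitem{Simon} I.~Simon. Factorization forests of finite height. \emph{Theoretical Computer Science} 72, 1990.

\end{thebibliography}

\end{document}
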